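# Uniform Approximation of Rank-One and Separately Convex Envelopes: How Many Laminations Are Needed

Claude

*Autonomous unpublished manuscript*

We bound the error after $k$ steps of the Kohn–Strang iteration, which computes the directional (e.g. rank-one or separately) convex envelope of a function $f$ by repeated convexification along lines. If $f$ is semiconcave and at bounded distance from a strongly convex function, the uniform error is $O(1/k)$, in every dimension and for every spanning cone of directions. No larger exponent is valid in all dimensions: for each $\eta>0$ we construct such a function, of class $C^{1,1}$ and in a dimension depending on $\eta$, with error at least $ck^{-1-\eta}$. For separate convexity and bounded semiconcave functions on a square, the sharp rate is $k^{-2}$. The method also shows that $k$ messages approximate the zero-error information complexity of any finite two-party function within $O(\log k/k)$.

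## 1. Introduction

Relaxing a nonconvex problem means computing an envelope. For the convex envelope of a rational fraction on a compact basic semi-algebraic set, Laraki and Lasserre [13] give a convergent sequence of semidefinite relaxations. They show that one program suffices in the univariate case, and ask which step of the sequence reaches a prescribed accuracy in general. Related programs now exist for polyconvex envelopes (Fantuzzi et al. [8]) and for certifying rank-one convexity (Gammer [9]).

In the vectorial calculus of variations, and in games with private information on both sides (Aumann and Hart [3]), convexity is required only along certain directions. The corresponding envelope $\widehat f$ is the limit of the sequence $\{f_k\}$ of Kohn and Strang [11], in which each step takes univariate convex envelopes. Infinitely many steps may be needed; see Tartar [17] and Albin, Conti and Dolzmann [1]. In this paper we ask the question of [13] for this sequence.

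Dolzmann and Walkington [7] and Bartels [4] estimate the error caused by a mesh, and Oberman and Ruan [16] prove convergence of a finite difference scheme. We know of no published rate in $k$ for general $f$. The closest results concern a similar iteration in information theory (Ma and Ishwar [14]). There, Braverman, Garg, Pankratov and Weinstein [5] found the rate $k^{-2}$ for the AND of two bits. For a function with $N$ input pairs, Braverman and Schneider [6] showed that $(N/\varepsilon)^{O(N)}$ steps give accuracy $\varepsilon$, a rate whose exponent tends to zero as $N$ grows.

**Contribution.** We determine the best exponent that does not depend on the dimension.

(a) If $f$ is semiconcave and at bounded distance from a strongly convex function, then $\sup(f_k-\widehat f)=O(1/k)$ for every spanning cone of directions (Theorem 3.1).

(b) For every $j\ge1$ and $n=2^{j+2}-3$, there is such a function, of class $C^{1,1}$, with error at least $ck^{-1-1/j}(\log k)^{-4}$. This holds for separate convexity on $\mathbb R^n$ and for rank-one convexity on $\mathbb R^{n\times n}$ (Theorem 4.1).

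(c) For separate convexity and bounded semiconcave $f$ on a square, the error is $O(k^{-2})$, and a $C^2$ semi-algebraic function attains this order (§3.2).

(d) Protocols with $k$ messages approximate the zero-error information complexity of any finite function within $O(\log k/k)$ (Theorem 5.1).

We do not determine the best exponent in a fixed dimension $n\ge3$, or for polynomial $f$. Nor do we decide whether $O(k^{-2})$ always holds in (d).

For the upper bounds, an average of iterates is shown to be almost convex and is then corrected to a convex function. This is a stability statement in the spirit of Hyers and Ulam [10]. The correction uses mollification, as in Krylov's analysis of Bellman equations [12], or grid interpolation, as in Matoušek and Plecháč [15]. The lower bound is the main construction. A cycle of splittings, of the kind introduced by Tartar [17], restarts a given example about $m$ times along a random walk. The walk travels only a distance $\sqrt m$, and this allows the operation to be repeated without increasing the order of the second derivatives.

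## 2. Notation, definitions and preliminary results

The domain $\mathbf D$ is $\mathbb R^n$ or a cube with edges parallel to the axes. The cone $\Lambda\subset\mathbb R^n$ is a union of lines through the origin that contains the coordinate axes. Any spanning union of lines has this form after a linear change of variables. *Separate convexity* corresponds to the axes alone, and *rank-one convexity* to the matrices of rank at most one.

- A *splitting* moves $x=ty+(1-t)z$ to $y$ with probability $t$ and to $z$ with probability $1-t$, where $y,z\in\mathbf D$ and $y-z\in\Lambda$.
- A *laminate of order at most $k$* is the law of the final point after at most $k$ splittings, each of which may depend on the earlier outcomes.
- $Tg(x)$ is the infimum of $tg(y)+(1-t)g(z)$ over all splittings of $x$.
- $g$ is *$\delta$-convex* if $g\le Tg+\delta$, and *$\Lambda$-convex* if it is $0$-convex.
- $f$ is *semiconcave*, with constant $L$, if $f-\frac L2|x|^2$ is concave.

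For $f:\mathbf D\to\mathbb R$ with a finite convex minorant, let $\widehat f$ be its largest $\Lambda$-convex minorant, and put
$$f_k:=T^kf,\qquad \varepsilon_k:=\sup_{\mathbf D}(f_k-\widehat f).$$
Then $f_k(x)$ is the infimum of $\int f\,d\nu$ over laminates of order at most $k$ with barycenter $x$, and $f_k\downarrow\widehat f$ [11]. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Preliminaries

The operator $T$ is monotone and concave, and commutes with the addition of constants. In particular,
$$g\le f,\quad g\ \ \delta\text{-convex}\qquad\Longrightarrow\qquad f_k\ge g-k\delta.\tag{1}$$
Two points suffice to compute a univariate convex envelope. Hence $g$ is $\delta$-convex if and only if, on every line with direction in $\Lambda$, there is a convex function $v$ with
$$0\le g-v\le\delta.\tag{2}$$

**Lemma 2.1.** *Let $\varepsilon_0<\infty$ and $g_k:=\frac1k\sum_{i=k}^{2k-1}f_i$. Then $f_{2k}\le g_k\le f$, and $g_k$ is $(\varepsilon_k/k)$-convex.*

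*Suppose that $0<\theta<1$ and that, for all sufficiently small $\delta>0$, every $\delta$-convex $g_k$ satisfies $g_k\le\widehat f+C\delta^\theta$. Then $\varepsilon_k=O(k^{-\theta/(1-\theta)})$.*

**Proof.** The sequence $\{f_i\}$ is nonincreasing, and
$$Tg_k\ge\frac1k\sum_{i=k}^{2k-1}f_{i+1}=g_k-\frac{f_k-f_{2k}}k\ge g_k-\frac{\varepsilon_k}k.$$
The hypothesis therefore gives $\varepsilon_{2k}\le C(\varepsilon_k/k)^\theta$ for large $k$. With $b_k:=k^{\theta/(1-\theta)}\varepsilon_k$, this reads $b_{2k}\le Cb_k^\theta$. So $b_k$ is bounded along the powers of two, and monotonicity of $\varepsilon_k$ gives the result. □

Fix a smooth even probability density $\kappa$ supported in $[-1,1]$, and let $\kappa_\sigma(z):=\prod_i\sigma^{-1}\kappa(z_i/\sigma)$.

**Lemma 2.2.** *Let $g$ be upper semicontinuous, locally bounded and $\delta$-convex on $\mathbb R^n$. Then $g*\kappa_\sigma\ge g-n\delta$, and $g*\kappa_\sigma+C_n\delta\sigma^{-2}|x|^2$ is $\Lambda$-convex, where $C_n$ depends only on $n$.*

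**Proof.** For a unit vector $\xi\in\Lambda$, let $v$ be the convex envelope of $g$ on each line parallel to $\xi$. It is upper semicontinuous and satisfies (2). The function $v*\kappa_\sigma$ is convex along $\xi$, and
$$|\partial_\xi^2((g-v)*\kappa_\sigma)|\le\delta\,\|\partial_\xi^2\kappa_\sigma\|_{L^1}\le 2C_n\delta\sigma^{-2}.$$
This proves the second assertion. By (2) and Jensen's inequality, averaging along one coordinate lowers $g$ by at most $\delta$. Applying this $n$ times proves the first. □

## 3. Uniform approximations of $\widehat f$ by laminations

### 3.1. Arbitrary cones

Let $\mathbf D=\mathbb R^n$. We use either of the following conditions at infinity.

(H1) $\varphi\le f\le\varphi+M$ for some $M$ and some $\varphi$ such that $\varphi-\alpha|x|^2$ is convex, with $\alpha>0$.

(H2) $f\ge\varphi$ for some convex $\varphi$, with equality outside a closed ball $B$.

For instance, the squared distance to a compact set is semiconcave and satisfies (H1). The multi-well polynomials $\prod_i|x-a_i|^2$ satisfy (H2).

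**Theorem 3.1.**

(*a*) *Suppose that $f$ is semiconcave and satisfies* (H1), *or that $f$ is semiconcave on every ball and satisfies* (H2). *Then $\varepsilon_k=O(1/k)$.*

(*b*) *If $f$ is locally Lipschitz and satisfies* (H2), *then $\varepsilon_k=O(k^{-1/2})$.*

**Proof.** In all cases $\varepsilon_0<\infty$, and the $f_i$ are upper semicontinuous and lie between $\varphi$ and $f$. Let $g=g_k$ be $\delta$-convex and let $\sigma\le1$. By Lemma 2.2,
$$u:=g*\kappa_\sigma+C_n\delta\sigma^{-2}|x|^2$$
is $\Lambda$-convex.

(*a*) Assume (H1). Semiconcavity gives $g*\kappa_\sigma\le f*\kappa_\sigma\le f+nL\sigma^2/2$. Let $\nu$ be a laminate with barycenter $x$ and $\int f\,d\nu\le f(x)$. By (H1), $\int|y-x|^2d\nu(y)\le M/\alpha$. The inequality $u(x)\le\int u\,d\nu$ therefore yields
$$g(x)-n\delta\le\int f\,d\nu+\frac{nL\sigma^2}2+\frac{C_nM\delta}{\alpha\sigma^2}.$$
Take the infimum over $\nu$ and choose $\sigma=\delta^{1/4}$. Then $g\le\widehat f+C\delta^{1/2}$, and Lemma 2.1 applies with $\theta=1/2$.

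Now assume (H2), and fix an open ball $B'\supset B$. On $B'$ we have $u\le f+\eta$, where $\eta=C(\sigma^2+\delta\sigma^{-2})$. The function $\max(u-\eta,\varphi)$ equals $\varphi$ on $B'\setminus B$. Its extension by $\varphi$ outside $B'$ is thus a $\Lambda$-convex minorant of $f$. Hence $g\le\widehat f+n\delta+\eta$ on $B$, while $g\le f=\widehat f$ outside $B$. We conclude as before.

(*b*) The last argument applies with $\eta=C(\sigma+\delta\sigma^{-2})$. Choose $\sigma=\delta^{1/3}$ and $\theta=1/3$. □

### 3.2. Cubes and the bivariate case

The next result covers, in particular, rational fractions without poles on a cube.

**Theorem 3.2.** *Let $f$ be bounded and semiconcave on a cube in $\mathbb R^n$, and consider separate convexity. Then $\varepsilon_k=O(1/k)$. If $n=2$, then $\varepsilon_k=O(k^{-2})$.*

**Proof.** We may take $\mathbf D=[0,1]^n$. Consider the grid of mesh $1/m$, and let $I$ denote multilinear interpolation from it. Semiconcavity gives $If\le f+nL/(8m^2)$. A $\delta$-convex function $g\le f$ satisfies $g\le Ig+n\delta$. If a grid function has nonnegative second differences along the axes, its interpolant is separately convex.

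The function $g+\delta m^2|x|^2$ has such second differences. Hence
$$g\le\widehat f+n\delta+nL/(8m^2)+n\delta m^2.$$
With $m=\lceil\delta^{-1/4}\rceil$, Lemma 2.1 gives the first assertion.

Let $n=2$. Let $u\le f$ be the largest grid function whose horizontal and vertical second differences $\Delta_1u,\Delta_2u$ are nonnegative wherever defined. A *contact point* is a grid point where $u=f$. At any other grid point, one of $\Delta_1u,\Delta_2u$ is defined and zero, since otherwise $u$ could be raised there. A *flat segment* is a maximal horizontal or vertical grid segment on which $u$ is affine and which has an interior grid point.

Let $P$ be an endpoint of a flat segment, say a vertical one, and suppose that $P$ is not a contact point. Then $\Delta_2u(P)$ is undefined or positive. So $P$ is interior to a horizontal flat segment $[Q,Q']$.

We claim that $Q$ or $Q'$ is a contact point. Otherwise $\Delta_2u$ is defined and zero at both, and in particular is defined along the whole segment. At interior grid points of the segment,
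$$\Delta_1\Delta_2u=\Delta_2\Delta_1u\ge0,$$
because $\Delta_1u$ vanishes there and is nonnegative on the adjacent rows. Thus $\Delta_2u$ is convex along $[Q,Q']$, which forces $\Delta_2u(P)\le0$, a contradiction.

Let $s$ be the maximum of $(g-u)_+$ over the endpoints of flat segments. In the splitting of $P$ into $Q,Q'$, the contact point has weight at least $1/m$, and $g\le u$ there. So $s\le\delta+(1-1/m)s$, that is, $s\le m\delta$. Every grid point is a contact point or is interior to a flat segment, so $g\le u+(m+1)\delta$ on the grid. Therefore
$$g\le Iu+(m+3)\delta\le\widehat f+L/(4m^2)+(m+3)\delta.$$
Take $m=\lceil\delta^{-1/3}\rceil$ and apply Lemma 2.1 with $\theta=2/3$. □

**Example 3.3.** The following example, modelled on the AND protocol of [5], shows that the order $k^{-2}$ is attained. On $[0,2]^2$ put
$$u(a,b):=b^3-3ab^2+(a-b)_+^3,\qquad p(a,b):=ab(4-a-b),\qquad f:=u+p^2.$$
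The function $u$ is symmetric, $C^2$ and separately convex.

Start at $(1,1)$. From $(s,s)$, split $a$ and then $b$ into $0$ and $s+1/m$, stopping on an axis or at $(2,2)$. All final points have $p=0$, and the mean of $u$ rises by at most $m\cdot m^{-3}$. Hence $\widehat f(1,1)=u(1,1)$.

Conversely, one checks that $t_+^3-s_+^3-3s_+^2(t-s)\ge|t_+-s_+|^3$ for all real $s,t$. So each splitting raises the mean of $u$ by at least the mean of $|\Delta M|^3$, where $\Delta M$ is the increment of $M:=\max(a,b)$. By Hölder's inequality, a laminate $\nu$ of order at most $k$ with barycenter $(1,1)$ satisfies
$$\int f\,d\nu-u(1,1)\ge k^{-2}\int\big(|M-1|^3+p^2\big)\,d\nu.$$
The last integrand vanishes only at $(1,0)$ and $(0,1)$, whose convex hull misses $(1,1)$. By compactness the integral is at least some $c>0$. Thus $\varepsilon_k\ge ck^{-2}$.

## 4. The exponent one cannot be improved

**Theorem 4.1.** *Let $j\ge1$ and $n=2^{j+2}-3$. There is a function $f$ on $\mathbb R^n$ with Lipschitz gradient, satisfying* (H1) *and* (H2), *such that for separate convexity*
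$$\varepsilon_k\ge c\,k^{-1-1/j}(\log k)^{-4},\qquad k\ge2.\tag{3}$$
*The bound* (3) *also holds for the restriction of $f$ to $[-1,1]^n$. For rank-one convexity, it holds for a function on $\mathbb R^{n\times n}$ that has Lipschitz gradient and satisfies* (H1).

Until the last part of the proof, $\Lambda$ consists of the coordinate axes.

### 4.1. Notation and definitions

The objects below depend on an integer $m\ge1$, and all constants are independent of $m$.

**Definition 4.2.** A *family of level $j$* on $\mathbb R^d$ consists, for each $m$, of smooth functions $g,r$ and a laminate $\nu$ with barycenter $0$. The laminates are supported in a fixed bounded set, and:

(P1) on every bounded set, $g,r$ and their gradients are $O(1)$, and their Hessians are $O(m)$;

(P2) $g$ is $O(m^{-2j})$-convex on $\mathbb R^d$;

(P3) $g(0)-\int g\,d\nu\ge cm^{-j}$;

(P4) $r\ge0$, $r$ vanishes on $\{0\}\cup\operatorname{supp}\nu$, and $|\partial_i^2g|\le\partial_i^2r+O(1)$ on every bounded set, for each $i$.

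By (P2), the decrease in (P3) takes at least $cm^j$ splittings. The function $r$ serves only to carry out the induction. After a fixed dilation we always assume that $\nu$ is supported in $\{|x|\le1/8\}$.

Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ equal to $1$ for $|x|\le1/4$ and to $0$ for $|x|\ge1/3$. Fix a smooth convex $\vartheta$ on $\mathbb R$ such that $\vartheta$ is constant for $t\le1/64$, $0<\vartheta'<1$ on $(1/64,1/4)$, and $\vartheta(t)=t$ for $t\ge1/4$. Given a family of level $j$, put
$$F_\eta:=\vartheta(|x|^2)-|x|^2+\eta\,\zeta g.$$

**Lemma 4.3.** *There is $\eta_0\in(0,1]$ such that the following holds for $0<\eta\le\eta_0$. The function $F_\eta$ is nonnegative and supported in $\{|x|\le1/2\}$. The function $|x|^2+F_\eta$ differs from $\eta g$ by a constant on $\{|x|\le1/8\}$. On every line parallel to an axis, it is a convex function plus a remainder supported in $\{|x|\le1/3\}$ with values in $[0,C\eta m^{-2j}]$.*

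**Proof.** On the support of $\zeta$, the function $\vartheta(|x|^2)-|x|^2$ has a positive minimum and $g=O(1)$. So $F_\eta\ge0$ for small $\eta$, and only the last assertion needs proof.

On a line, take $v$ as in (2). It is convex and $O(1)$ on $\{|x|\le1\}$, so its slope is $O(1)$ on the support of $\zeta$. Hence, as a distribution, $(\zeta v)''\ge-C$ on the shell $1/4\le|x|\le1/3$, and $(\zeta v)''\ge0$ elsewhere. The convex function $\vartheta(|x|^2)$ has second derivative at least $2\vartheta'(1/16)$ on that shell. So $\vartheta(|x|^2)+\eta\zeta v$ is convex for small $\eta$, and the remainder is $\eta\zeta(g-v)$. □

### 4.2. A switch in three variables

Write $\mathbf 0=(0,0,0)$ and $\mathbf 1=(1,1,1)$. An *edge line* is a line containing an edge of $[0,1]^3$.

**Lemma 4.4.** *There are smooth functions $\beta,\chi,\lambda,G$ on $\mathbb R^3$ such that:*

(*a*) *$0\le\beta\le1$, $\lambda\ge0$, $G\ge0$, $\beta(\mathbf 0)=0$, $\beta(\mathbf 1)=1$ and $\lambda(\mathbf 0)=\lambda(\mathbf 1)=0$;*

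(*b*) *on every edge line, $\chi$ is affine and $G=0$;*

(*c*) *$|\chi-\beta|\le\lambda$, $\ |\partial_i^2\beta|\le\partial_i^2\lambda$ and $|\partial_i^2\chi|\le\partial_i^2G$ for each $i$;*

(*d*) *the first and second derivatives of $\beta,\lambda$ are bounded, while $\chi$ and the first and second derivatives of $\chi,G$ are $O(1+|y|)$.*

**Proof.** The majority polynomial $Q=y_1y_2+y_2y_3+y_3y_1-2y_1y_2y_3$ is affine in each variable. It has critical points at $\mathbf 0$ and $\mathbf 1$, with values $0$ and $1$. We first reduce its growth.

Let $s$ be smooth and supported in $[-3,3]$, with $s(t)=t$ on $[-2,2]$. Put $\bar y:=(s(y_i))_i$ and
$$\chi(y):=Q(\bar y)+\langle\nabla Q(\bar y),y-\bar y\rangle.$$
Then $\chi=Q$ whenever two coordinates lie in $[-2,2]$. Moreover, $\partial_i^2\chi$ vanishes unless $2\le|y_i|\le3$ and $\max_{l\ne i}|y_l|\ge2$, and in that region it is $O(\max_{l\ne i}|y_l|)$.

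Let $\tau$ be smooth, even, convex and zero on $[-1,1]$, with $\tau''>0$ exactly for $1<|t|<4$. For large $K_1$, the function $G:=K_1\sum_{i<l}\tau(y_i)\tau(y_l)$ has the required properties.

Choose a smooth compactly supported $\beta$ with values in $[0,1]$, equal to $0$ near $\mathbf 0$ and to $1$ near $\mathbf 1$. Choose a smooth compactly supported $\omega\ge0$ equal to $|y|^2|y-\mathbf 1|^2$ on $[-2,2]^3$. With $q:=\sum_{i<l}(y_i-y_l)^2$, put
$$\lambda:=K_2\Big(\omega+\sum_i\tau(y_i)\Big)+K_3\big(\sqrt{1+q}-1\big).$$
The function $\chi-\beta$ vanishes with its gradient at $\mathbf 0$ and $\mathbf 1$, and grows at most linearly. So $|\chi-\beta|\le\lambda$ for large $K_2$. Since $\partial_i^2\sqrt{1+q}>0$ everywhere, we can then choose $K_3$ so that $|\partial_i^2\beta|\le\partial_i^2\lambda$. The bounds (*d*) follow from the formulas. □

### 4.3. Passing to the next level

**Proposition 4.5.** *A family of level $j$ on $\mathbb R^d$ yields a family of level $j+1$ on $\mathbb R^{2d+3}$.*

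**Proof.** *Step 1: two functions and two moves.* Let $\phi$ be smooth and convex on $\mathbb R$, with $\phi''$ of period $8$, equal to $2$ on $[-1/2,1/2]$ and to $0$ on $[1,7]$. Choose $\psi$ with $\psi''(t)=\phi''(t+4)$ and $\psi-\phi$ of period $8$. With sums over $z\in8\mathbb Z^d$, define
$$h_0:=\sum_i\phi(x_i)+\sum_zF_{\eta_0}(x-z),\qquad h_1:=\sum_i\psi(x_i),$$
$$p:=h_1-h_0,\qquad \rho:=\sum_z(\zeta r)(x-z).$$
The function $h_1$ is convex, and $h_0$ is $O(m^{-2j})$-convex by Lemma 4.3. The functions $p$ and $\rho\ge0$ are periodic. Their values and gradients are $O(1)$, and their Hessians are $O(m)$. By (P1) and (P4),
$$|\partial_i^2p|\le\partial_i^2\rho+O(1)\quad\text{on }\mathbb R^d.\tag{4}$$

We use two moves, each a finite sequence of splittings. Coordinates are measured from a point $z\in8\mathbb Z^d$.

- *Move 0* starts in $z+\{-3,0,3\}^d$. If $x=z$, apply the translate of $\nu$. This lowers the mean of $h_0$ by at least $cm^{-j}$. Otherwise split each coordinate $3$ into $1,7$ and each coordinate $-3$ into $-1,-7$. This preserves the mean of $h_0$. In both cases the move ends in $8\mathbb Z^d+[-1,1]^d$.
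- *Move 1* starts in $z+[-1,1]^d$. Split each nonzero coordinate $t$ into $0$ and $3\operatorname{sign}t$. This preserves the mean of $h_1$, which is affine on $z+[-3,3]^d$. The move ends at $z$ with probability at least $(2/3)^d$.

Both moves displace $x$ by $O(1)$ and end at zeros of $\rho$.

*Step 2: joining $h_0$ and $h_1$.* Introduce a variable $w\in\mathbb R^d$ and put
$$P(x,w):=\zeta(x-w)p(x),\qquad \Theta(x,w):=\zeta(x-w)\rho(x)+K\big(\sqrt{1+|x-w|^2}-1\big).$$
For a large constant $K\ge\sup|p|$, and every coordinate derivative $\partial$ in $(x,w)$,
$$|\partial^2P|\le\partial^2\Theta,\qquad |p-P|\le\Theta.\tag{5}$$
Indeed, the terms in which $\zeta$ is differentiated are $O(1)$ and supported in $\{|x-w|\le1\}$. So is the error in (4), once multiplied by $\zeta(x-w)$. The square root is convex, and on that set its pure second derivatives are bounded below by a positive constant. This gives the first inequality. The second holds because $p=P$ for $|x-w|\le1/4$.

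For $y\in\mathbb R^3$, with $\beta,\chi,\lambda,G$ evaluated at $y$, define
$$H(x,w,y):=h_0+\beta p+(\chi-\beta)P+\lambda\Theta+KG,\qquad R(x,w,y):=\rho+2\lambda\Theta+2KG.$$
For a coordinate derivative in $y$,
$$\partial^2H=(\partial^2\beta)(p-P)+(\partial^2\lambda)\Theta+(\partial^2\chi)P+K\partial^2G.$$
By (5) and Lemma 4.4(*c*), this lies between $0$ and $\partial^2R$. For a coordinate derivative in $(x,w)$, the same inequalities give
$$0\le\partial^2\big((\chi-\beta)P+\lambda\Theta\big)\le2\lambda\,\partial^2\Theta.$$
The remaining term is $h_0+\beta p=(1-\beta)h_0+\beta h_1=h_1-(1-\beta)p$. It follows that $H$ is $O(m^{-2j})$-convex. Using (4), it also follows that
$$|\partial^2H|\le\partial^2R+O(1)\quad\text{in every coordinate}.\tag{6}$$

Lemma 4.4 gives two further properties:

(i) $H(x,w,\mathbf 0)=h_0(x)$ and $H(x,w,\mathbf 1)=h_1(x)$.

(ii) If $\rho(x)=0$, then $H(x,x,\cdot)=h_0(x)+p(x)\chi+KG$ is affine on every edge line.

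*Step 3: the laminate.* Let $v$ be a multiple, possibly zero, of a coordinate vector. A *push* by $v$ is the splitting that moves by $v$ with probability $m/(m+1)$ and by $-mv$ with probability $1/(m+1)$. In the second case the process stops.

Start at $(0,0,\mathbf 0)$ and repeat the following cycle at most $m$ times, where $A$ is a constant.

1. Apply Move 0 to $x$, and stop if $|x|>A\sqrt m$.
2. Bring $w$ to $x$ by $d$ pushes, and then $y$ to $\mathbf 1$ by three pushes along edges of the cube.
3. Apply Move 1 to $x$.
4. Bring $w$ to $x$, and then $y$ to $\mathbf 0$, in the same way.

By (i) and (ii), the mean of $H$ changes only when Move 0 starts on the lattice $8\mathbb Z^d$. It then falls by at least $cm^{-j}$.

Without stopping, the positions of $x$ after successive applications of Move 0 form a martingale with bounded increments. By Kolmogorov's inequality we can fix $A$ so that the first $m$ positions all lie in $\{|x|\le A\sqrt m\}$ with probability at least $1/2$. Independently of the moves, all $(2d+6)m$ pushes succeed with probability at least $e^{-2d-6}$. Each of the $m$ cycles is therefore begun on the lattice with probability at least $\frac12e^{-2d-6}(2/3)^d$. So the final law $\mu$ satisfies
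$$H(0,0,\mathbf 0)-\int H\,d\mu\ge cm^{1-j}.\tag{7}$$

At the initial point and at every final point, $\rho(x)=0$ and $y$ lies on an edge line. Moreover, either $y\in\{\mathbf 0,\mathbf 1\}$ or $w=x$. Hence $R=0$ at all these points. They lie in a region of the form
$$|x|=O(\sqrt m),\qquad |w|+|y|=O(m).\tag{8}$$

*Step 4: rescaling.* On any region (8), Lemma 4.4(*d*) and the bounds on $p,\rho$ show that $H,R=O(m^2)$, with first derivatives $O(m)$. Their second derivatives are $O(m^2)$ when both variables belong to $x$. All other second derivatives involve at most one derivative of $p$ or $\rho$, and are $O(m)$. Put
$$\tilde g(x,w,y):=m^{-2}H(\sqrt m\,x,mw,my),\qquad \tilde r(x,w,y):=m^{-2}R(\sqrt m\,x,mw,my),$$
and rescale $\mu$ accordingly. Diagonal scalings preserve $\Lambda$. The derivative bounds give (P1), Step 2 gives (P2), and (7) gives (P3), all at level $j+1$. Finally, (6) and the vanishing of $R$ give (P4). □

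### 4.4. Proof of Theorem 4.1

The data $g=\cos$, $r=0$ and $\nu$ uniform on $\{-\pi,\pi\}$ form a family of level $0$ on $\mathbb R$. Proposition 4.5 gives a family of level $j$ in dimension $n=2^{j+2}-3$.

For $i\ge1$, let $F^i$ be the function $F_\eta$ with $m=2^i$ and $\eta=\eta_0/m$. By (P1), the Hessians of the $F^i$ are uniformly bounded. Put $a_i:=(1/(i+1),0,\dots,0)$ and $s_i:=(i+2)^{-2}$, and define
$$f(x):=|x|^2+\sum_{i\ge1}s_i^2F^i\big((x-a_i)/s_i\big).$$
The summands are nonnegative and have disjoint supports in the unit ball. Hence $f$ has Lipschitz gradient and satisfies (H1) and (H2).

Let $f^i\le f$ be $|x|^2$ plus the $i$th summand. By Lemma 4.3 it is $\delta_i$-convex, with $\delta_i=Cs_i^2m^{-2j-1}$. From (1) and (P3),
$$f_k(a_i)\ge f(a_i)-Cks_i^2m^{-2j-1},\qquad \widehat f(a_i)\le f(a_i)-cs_i^2m^{-j-1}.\tag{9}$$
Choose the least $i$ for which $m^j\ge2Ck/c$. Then $m=O(k^{1/j})$ and $i=O(\log k)$, and (3) follows. The laminate used in (9) is supported in the unit ball, so the argument also applies on $[-1,1]^n$.

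Finally consider rank-one convexity. For a matrix $A$, let $A^{\rm d}\in\mathbb R^n$ be its diagonal and $A^{\rm o}$ its off-diagonal part. Let $S>0$ bound the second derivatives of all the $f^i$. With $e_l$ the coordinate vectors,
$$f^i(x+v)-f^i(x)\ge\sum_l\big(f^i(x+v_le_l)-f^i(x)\big)-S\sum_{l<l'}|v_lv_{l'}|.$$
If $\xi$ has rank one, then $\xi_{ll}\xi_{l'l'}=\xi_{ll'}\xi_{l'l}$. So for $v=t\xi^{\rm d}$, the last sum is at most $t^2|\xi^{\rm o}|^2/2$. Averaging over a two-valued $t$ of mean zero shows that $f^i(A^{\rm d})+S|A^{\rm o}|^2$ is $n\delta_i$-convex for the rank-one cone.

Coordinate splittings of the diagonal are rank-one splittings. Hence (9) holds, with a larger $C$, for $f(A^{\rm d})+S|A^{\rm o}|^2$ at the diagonal matrices with diagonals $a_i$. This function satisfies (H1), and (3) follows as before. □

## 5. The number of messages in information complexity

Let $F$ be a function on a finite set $X\times Y$. Two players hold inputs $\mathsf x,\mathsf y$ with joint law $\mu$. A *protocol* is a finite tree. At each node, a designated player sends a random message from a finite alphabet, with a law depending on that player's input. We require the transcript $\Pi$ to determine $F$ without error on every input.

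Let $\mathcal H(\mu):=H(\mathsf x|\mathsf y)+H(\mathsf y|\mathsf x)$, where $H$ now denotes entropy, and let $\mu_\Pi$ be the posterior law. The *information cost* of the protocol is $\mathcal H(\mu)-\mathbb E\,\mathcal H(\mu_\Pi)$. Its infimum over protocols with at most $k$ messages is $\mathrm{IC}_k(\mu)$, and $\mathrm{IC}:=\inf_k\mathrm{IC}_k$.

**Theorem 5.1.** *There is a constant $C$, depending only on $|X|$ and $|Y|$, such that $\mathrm{IC}_k(\mu)-\mathrm{IC}(\mu)\le C\log k/k$ for all $F$, $\mu$ and $k\ge2$.*

**Proof.** Put $W_k:=\mathrm{IC}_k-\mathcal H$ and $\varepsilon_k:=\sup_\mu(\mathrm{IC}_k-\mathrm{IC})$. Two messages suffice to reveal both inputs, so $\varepsilon_k\le\log(|X||Y|)$. For large $k$ let
$$g:=\frac1k\sum_{i=k}^{2k-1}W_i,\qquad \delta:=\frac{\max(\varepsilon_k,1/k)}k,\qquad \alpha:=\frac1{\log(1/\delta)}.$$
Let $v(\mu)$ be the infimum of $\mathbb E\,g(\mu')$ over single messages of the first player, where $\mu'$ is the posterior. Prefixing a message to protocols gives $W_{i+1}(\mu)\le\mathbb E\,W_i(\mu')$. As in Lemma 2.1, the difference $E:=g-v$ satisfies $0\le E\le\delta$.

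We also need a modulus of continuity. If two laws of a pair $(U,V)$ are at $\ell^1$-distance $t\le1$, their conditional entropies $H(U|V)$ differ by at most $4t\log N_U+2h(t)$. Here $N_U$ is the number of values of $U$ and $h$ is the binary entropy [2]. Hence $\mathcal H$ and all information costs are $\frac12$-Hölder in $\mu$, with a common constant. Since $g+\mathcal H$ and $v+\mathcal H$ are infima of averages of costs, $g$ and $E$ are $\frac12$-Hölder with constant $C$.

Extend $g,v,E,\mathcal H$ to nonnegative matrices by homogeneity of degree one. Write $a\mu b:=(a_x\mu_{xy}b_y)$, and let $\mu_x,\mu_y$ denote the marginals. Two consecutive messages of one player form a single message. So $a\mapsto v(a\mu)$ is subadditive, hence convex.

Let $\sigma\le1/2$, and let $Z_x,Z'_y$ be independent with density $\sigma^{-1}\kappa((t-1)/\sigma)$. For a homogeneous function $U$, put $\widetilde U(\mu):=\mathbb E\,U(Z\mu Z')$. Then $a\mapsto\tilde v(a\mu)$ is convex. Jensen's inequality, applied once for each player, gives $\tilde g\ge g-2\delta$ on the simplex.

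Fix a probability $\mu$. Differentiating the densities expresses $\partial_{a_x}\partial_{a_{x'}}\widetilde E(a\mu)$ at $a=(1,\dots,1)$ as the integral of $\mathbb E\,E(z\mu Z')$ against a kernel in $z$. This kernel has $L^1$-norm $O(\sigma^{-2})$, and has integral zero in each of the variables $z_x,z_{x'}$. Varying $z_x$ on its support changes $E$ by $O(\sqrt{\mu_x})$. The derivative is therefore bounded by
$$C\sigma^{-2}\min(\delta,\sqrt{\mu_x},\sqrt{\mu_{x'}})\le C\sigma^{-2}\delta^{1-2\alpha}(\mu_x\mu_{x'})^{\alpha/2}.$$
Note that $\delta^{-2\alpha}=e^2$.

Consider a segment $t\mapsto(1+tb)\mu$ with $b\in\mathbb R^X$ and $\sum_xb_x\mu_x=0$. At $t=0$, the second derivative of $\widetilde E$ is at least $-C\delta\sigma^{-2}\sum_x\mu_x^\alpha b_x^2$. That of the bounded convex function
$$\Phi(\mu):=-\sum_x\mu_x^\alpha-\sum_y\mu_y^\alpha$$
is at least $\alpha(1-\alpha)\sum_x\mu_x^\alpha b_x^2$. Thus, for suitable $C$, the continuous function $\Psi:=\tilde g+C\delta\sigma^{-2}\alpha^{-1}\Phi$ is convex on the set of probabilities of the form $a\mu$, for every $\mu$. By symmetry the same holds for the second player. Consequently $\Psi(\mu)\le\mathbb E\,\Psi(\mu_\Pi)$ for every protocol.

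Each $\mu_\Pi$ is supported on a product set on which $F$ is constant. For such laws $\mathrm{IC}_4=0$: the players announce whether their inputs lie in the two factors, and reveal the inputs only if one of them does not. Hence $\tilde g(\mu_\Pi)=-\widetilde{\mathcal H}(\mu_\Pi)$. Moreover,
$$\mathcal H(\mu)=-2\sum\mu_{xy}\log\mu_{xy}+\sum\mu_x\log\mu_x+\sum\mu_y\log\mu_y.$$
Jensen's inequality and $\mathbb E[Z_x\log Z_x]\le\sigma^2$ give $\widetilde{\mathcal H}\ge\mathcal H-4\sigma^2$ on the simplex. Altogether,
$$W_{2k}(\mu)\le g(\mu)\le-\mathbb E\,\mathcal H(\mu_\Pi)+4\sigma^2+2\delta+C\delta\sigma^{-2}\log(1/\delta).$$

Take the infimum over protocols and choose $\sigma^4=\delta\log(1/\delta)$. Since $\delta\ge k^{-2}$, we obtain $\varepsilon_{2k}\le C\sqrt{\delta\log k}$. So $b_k:=k\varepsilon_k/\log k$ satisfies $b_{2k}\le C\sqrt{\max(b_k,1)}$, and is bounded as in Lemma 2.1. □
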